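# Learnable Filters Suffice: Regression under Sample Selection Bias for Almost Every Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must we know about a selection filter in order to undo it? We study the model $Y=f^\star(X)+\xi$, in which an outcome is revealed with an unknown probability $s^\star(X,Y)$. Kher, Lee, Mehrotra, and Zampetakis [KLMZ26] characterized identifiability in this model by a condition that must be verified anew for each joint class of regressors, filters, and noises.

We show that, for almost every noise, it is enough for the filter to be learnable as a function of the outcome. Suppose the functions $s^\star(x,\cdot)$ lie in a translation-invariant class of pseudo-dimension $p$ and vary arbitrarily with $x$. Under a weak overlap condition, $f^\star$ is then identified up to an additive constant for almost every mixture of at least $4p+3$ Gaussians. The same holds after an arbitrarily small random perturbation of any regular density. The analyst needs no instrument and no model of the noise.

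For perturbed noise, $\widetilde O(d/\varepsilon^2)$ samples suffice under any covariate distribution when regressors and filters have pseudo-dimension $d$. This is also the rate without selection. For linear regression, we give a $\mathrm{poly}(d,1/\varepsilon)$-time algorithm that tolerates every filter with four bounded derivatives in the outcome. Finally, we locate the sharp smoothness threshold at which identification fails.

## 1 Introduction

Whether an outcome is recorded often depends on its value. Wages are seen for those who work, bids for those who enter, and luminosities for the sources a telescope detects. Since Heckman [Hec79], the remedy has been to supply extra structure. One may assume a parametric law for the noise, a covariate that moves selection but not outcomes [AP93, DNV03], or a tail in which selection stops depending on covariates [DM13]. Without such structure, regression coefficients can in general only be bounded [HH20].

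Recently, [KLMZ26] proposed describing the analyst's knowledge by concept classes. They proved that regression is possible exactly when different regressors cannot produce the same density of observed outcomes. They also gave an estimator under a quantitative form of this requirement. Their theorem does not say which classes meet the requirement, and their examples verify it using Gaussian noise, one-sided noise, or an index restriction. This leaves a basic question open:

> *Is a learnable filter enough to correct for selection, when the noise is unknown and there is no instrument?*

The question arises in several settings.

1. **Opaque Screening.** A neural network or decision tree decides which records are kept. The analyst can bound its size but cannot justify an exclusion restriction.
2. **Auctions with Selective Entry.** A bidder sees a noisy signal of her value and then decides whether to enter [GL14]. Her rule may depend on her features in any way.
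3. **Extended Roy Model.** A worker chooses an occupation by comparing earnings plus unobserved amenities [HS85]. The filter for one occupation involves the unknown earnings functions of all the others.

### 1.1 Our Contributions

In the worst case the answer is no. Every bounded noise density is defeated by a one-parameter class of filters (Proposition 5.1). We show that the answer becomes yes when the quantifiers are reversed: a fixed learnable class defeats almost no noise.

**Main Result (Section 4.1).** We isolate a one-dimensional property of the true noise, which we call *rigidity*. Under weak overlap, it identifies $f^\star$ up to a constant against all measurable regressors and all noise densities (Theorem 4.1). We then prove that almost every noise is rigid (Theorem 4.2). This holds for Gaussian mixtures with enough components. It also holds, with explicit bounds, after a small random perturbation of a regular density.

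**Estimation (Section 4.2).** For perturbed noise, $\widetilde O(d/\varepsilon^2)$ samples suffice, with polynomial dependence on all other parameters (Theorem 4.4 and Corollary 4.5). The estimator uses only outcomes in a bounded window, so it does not rely on tail behavior.

**A Polynomial-Time Algorithm (Section 4.3).** For linear regression with perturbed noise, one algorithm handles every filter that is smooth in $y$ (Theorem 4.7). Its dependence on $x$ is unrestricted, so the filter need not be learnable as a function of $(x,y)$. For Laplace noise, no perturbation is needed.

**Applications (Section 5).** We apply these results to the three settings above. We also show that the number of mixture components is optimal up to a constant factor. For Hölder classes, identification holds when the filter is smoother than the perturbed noise and fails otherwise.

**Comparison to [KLMZ26].** Their identification and estimation conditions are hypotheses. We derive identification and estimation, for almost every noise, from the complexity of the filter class. Their sample bound also contains fine-scale covering numbers of the noise and covariate classes. Ours contains nothing for the covariates and needs only a coarse cover of the noise.

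**Limitations.** Like [KLMZ26], we use the independence of $\xi$ and $X$ in an essential way. An almost-everywhere theorem does not certify a particular density, and the Gaussian is exceptional for some filter classes. The estimator of Section 4.2 is not computationally efficient. In Section 4.3, the exponent of $d$ depends on the regularity constants and on the size of the perturbation.

### 1.2 Related Work

**Selection without Instruments.** Kim and Lee [KL25] identify slopes from an index restriction and a nonlinear propensity. Miao, Ding, and Geng [MDG16] treat normal, normal-mixture, and $t$ outcomes with a known monotone link. Qiu et al. [QKHSL26] give a characterization for treatment effects and verify it for specific outcome families.

The closest identification result we know is due to Zhang et al. [ZZHSG16]. They show that non-Gaussian additive noise can identify the regression function when selection depends on $y$ alone. Our filters vary arbitrarily with $x$.

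**Truncated and Missing Data.** For an unknown survival set in $(x,y)$, the general algorithm of [LMZ24] needs Gaussian data and time $d^{\mathrm{poly}(1/\varepsilon)}$. Kouridakis et al. [KMKC26] achieve polynomial time for Gaussian noise and a survival set that depends only on $y$. Zhou [Zho26] does so for the known maximum rule of self-selection. For Gaussian noise and arbitrary filters bounded below, consistent estimation is possible, but only at logarithmic rates [MVBWS24, VPHK26].

**Techniques.** Comparing covering numbers with small-ball probabilities is the method of embedding theory [SYC91, HK99]. Perturbing an instance at random follows smoothed analysis [ST04]. Our estimator is a minimum-distance procedure in the spirit of [Yat85]. Our algorithm combines pairwise differencing [AP93], the filtered cross-correlation used to measure redshifts [TD79], and moment relaxations [Las01].

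## 2 Preliminaries

*Notation.* We identify a distribution on $\mathbb R$ with its density. The letters $c,C$ denote positive constants that may change from line to line. Function classes satisfy the usual measurability conditions.

*Covers.* We use three standard facts.

- A $[0,1]$-valued class of pseudo-dimension $d\ge1$ has an $r$-cover of size $(C/r)^d$ in $L_1(\mu)$, for every probability measure $\mu$ [Hau95].
- If a bounded class has such covers, then $O((d\log(1/r)+\log(1/\delta))/r^2)$ samples estimate all its means within $r$, with probability $1-\delta$ [AB99, Chapter 17].
- On a bounded interval, a Hölder ball of order $\beta$ has log-covering number $O(r^{-1/\beta})$ in the supremum norm. Monotone $[0,1]$-valued functions have log-covering number $O(1/r)$ in $L_1$ [VW96, Section 2.7].

*Concentration.* Suppose changing the $l$th of several independent inputs changes $F$ by at most $c_l$. McDiarmid's inequality gives $\Pr(F\le \mathbb EF-z)\le\exp(-2z^2/\sum_l c_l^2)$.

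*Polynomials* [DL93]. By Jackson's theorem, a $1$-Lipschitz function on $[-R,R]$ is uniformly within $CR/k$ of an explicit polynomial of degree $k$. A polynomial of degree $k$ that is bounded by $1$ on $[-R,R]$ is bounded by $(2|u|/R)^k$ at every $|u|\ge R$.

## 3 Model of Regression with Sample-Selection Bias

**Definition 1 (Sample-selection model [KLMZ26]).** Draw $X\sim\mathcal D$ and $\xi\sim Q^\star$ independently, and set $Y=f^\star(X)+\xi$. Draw $D\in\{0,1\}$ with $\Pr(D=1\mid X,Y)=s^\star(X,Y)$. The analyst always sees $X$, and sees $Y$ only when $D=1$.

Given $X=x$, the observed outcome has sub-density $s^\star(x,y)Q^\star(y-f^\star(x))$, called the *observed kernel*. Its integral is the propensity $\pi(x)$.

**Family of Selection Functions.** We describe a filter by the way it depends on the outcome.

**Definition 2 (Profile class).** A profile class $\mathcal P$ is a set of measurable functions $\mathbb R\to[0,1]$ that is closed under translation. We write $\mathbb S(\mathcal P)$ for the set of all jointly measurable filters with $s(x,\cdot)\in\mathcal P$ for every $x$.

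Let $N_T(r)$ be the $r$-covering number of $\mathcal P$ in $L_1[-T,T]$. We say $\mathcal P$ has *dimension at most* $p$ if $N_T(r)=O(r^{-p})$ for every $T$. This holds whenever its pseudo-dimension is at most $p$. We also write $\mathcal P^2=\{uv:u,v\in\mathcal P\}$.

**Family of Distributions.** A *base density* with constant $L\ge1$ satisfies $Q_0\le L$ and $\|Q_0(\cdot+h)-Q_0\|_1\le L|h|$ for all $h$. Fix a smooth function $\omega$ supported in $[-3,3]$, with $|\omega|\le3$ and $\omega(t)=t$ on $[-2,2]$.

**Definition 3 (Smoothed noise).** Let $\alpha>0$, $\tau\in(0,1]$, and $\tau'=\tau(1-2^{-\alpha})/36$. The $(\alpha,\tau)$-smoothing of $Q_0$ is the random density $Q\propto Q_0e^g$, where
$$g(t)=\tau'\sum_{j\ge0}2^{-\alpha j}\sum_{l\in\mathbb Z}U_{jl}\,\omega(2^jt-l)$$
and the $U_{jl}$ are independent and uniform on $[-1,1]$.

At any point, at most six terms of each level $j$ are nonzero. Hence $|g|\le\tau/2$ and $e^{-\tau}Q_0\le Q\le e^\tau Q_0$. For noninteger $\alpha$, summing over levels shows that $g$ has Hölder norm $O(\tau)$ of order $\alpha$. The perturbation is drawn once and is hidden from the analyst. The regressor, the covariate law, and the filter within its class may be chosen adversarially afterwards.

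**The Target.** When the noise is unrestricted, a constant can be moved between $f^\star$ and $\xi$. The target is therefore the set of contrasts $f^\star(x_1)-f^\star(x_2)$. For independent $X_1,X_2\sim\mathcal D$, we measure an error function $e$ by
$$\mathrm{osc}(e)=\mathbb E|e(X_1)-e(X_2)|\ \ge\ \min_{a\in\mathbb R}\mathbb E|e(X)-a|.$$

## 4 Our Results

Section 4.1 treats identification, Section 4.2 estimation from finite samples, and Section 4.3 computation.

### 4.1 Identification of $f^\star$ for Almost Every Noise

> **Condition 1 (Rigidity).** A density $Q$ is *rigid* for $\mathcal P$ if there are no $\Delta\ne0$ and $a,b\in\mathcal P^2$ such that $\int bQ>0$ and
> $$a(t)\,Q(t+\Delta)=b(t)\,Q(t)\quad\text{for almost every }t.$$

In words, products of two profiles cannot hide a shift of $Q$. To quantify this, for an integer $T\ge1$ and $\gamma\in(0,1)$ define
$$\rho_{T,\gamma}(\Delta)=\inf\left\{\int_{-T}^T|a(t)Q(t+\Delta)-b(t)Q(t)|\,dt\ :\ a,b\in\mathcal P^2,\ \int_{-T}^TbQ\ge\gamma\right\}.$$
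If $\rho_{T,\gamma}(\Delta)>0$ for all $T$, $\gamma$, and $0<|\Delta|\le T$, then $Q$ is rigid.

The next theorem asks only that the *true* noise be rigid. The competing noise is arbitrary.

**Theorem 4.1 (Rigidity Implies Identification).** *Let $Q^\star$ be rigid for $\mathcal P$ and let $s^\star\in\mathbb S(\mathcal P)$. Suppose the same censored distribution is generated by a measurable $f$, a filter $s\in\mathbb S(\mathcal P)$, and any density $Q$. Then, outside a null set, $f-f^\star$ takes at most $1/\eta$ values on $\{\pi\ge\eta\}$, for every $\eta>0$. Moreover, $f-f^\star$ is almost surely constant in each of the following cases:*

1. *$\pi>1/2$ almost surely.*
2. *$s^\star$ and $Q^\star$ are everywhere positive.*
3. *$\pi>0$ almost surely, and all profiles in $\mathcal P$ are nondecreasing.*
4. *$\pi\ge\eta>0$, both regressors are continuous, and $\mathcal D$ has connected support in $\mathbb R^d$.*
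5. *$\Pr(D=1)>0$, both regressors are linear, and $\mathcal D$ has a density on $\mathbb R^d$.*

Our main result is that rigidity is typical.

**Theorem 4.2 (Almost Every Noise Is Rigid).** *Let $\mathcal P$ be a profile class.*

**(a)** *Suppose $\mathcal P$ has dimension at most $p$. Fix $m>4p+2$, distinct means $z_1,\dots,z_m$, and $\sigma>0$. For Lebesgue-almost every weight vector $\theta$, the mixture $Q_\theta=\sum_i\theta_i\mathcal N(z_i,\sigma^2)$ is rigid. Moreover, for all $T,\gamma$ and all $\lambda>\frac{m-1}{m-2-4p}$, there is $c>0$ with $\rho_{T,\gamma}(\Delta)\ge c|\Delta|^\lambda$ for $|\Delta|\le T$.*

**(b)** *Let $\beta>\alpha$. Suppose $\mathcal P$ is a countable union of profile classes, each with $\log N_T(r)=O(r^{-1/\beta})$ for every $T$. Then the $(\alpha,\tau)$-smoothing of any base density is almost surely rigid.*

**(c)** *Suppose $\mathcal P$ has pseudo-dimension at most $p$, where $p\ge1$, and let $\varepsilon,\delta,\gamma\in(0,1/2)$. With probability $1-\delta$, the smoothing satisfies $\rho_{2,\gamma}(\Delta)\ge\kappa|\Delta|$ for all $\varepsilon\le|\Delta|\le2$, where*
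$$\kappa=c_\alpha\,\tau\gamma\left(\frac{Lp}{\gamma}\log\frac{Lp}{\tau\gamma\varepsilon\delta}\right)^{-\alpha}.$$

The means in part (a) may be arbitrarily close together. Thus there are analytic rigid densities arbitrarily close to a Gaussian.

*Proof of Theorem 4.1.* The two models have the same covariate law. For $x$ outside a null set, their observed kernels agree for almost every $y$. For such points $x_i$, write
$$e_i=f(x_i)-f^\star(x_i),\qquad u_i(t)=s^\star(x_i,f(x_i)+t),\qquad v_i(t)=s(x_i,f(x_i)+t).$$
Then $u_i,v_i\in\mathcal P$ and $u_iQ^\star(\cdot+e_i)=v_iQ$. Cross-multiplying eliminates the competing noise:
$$u_1v_2\,Q^\star(\cdot+e_1)=v_1v_2\,Q=u_2v_1\,Q^\star(\cdot+e_2).\tag{1}$$
After a translation by $e_1$, rigidity gives
$$\int v_1v_2Q>0\quad\Longrightarrow\quad e_1=e_2.\tag{2}$$
Suppose $e_1,\dots,e_k$ are distinct. By (2), at $Q$-almost every point at most one $v_i$ is nonzero. Hence $\sum_i\pi(x_i)=\int\sum_iv_iQ\le1$. This proves the first claim and case 1.

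In case 2, each $v_iQ$ is positive almost everywhere, so (2) applies. In case 3, Chebyshev's association inequality gives $\int v_1v_2Q\ge\pi(x_1)\pi(x_2)>0$. In case 4, continuity shows that $f-f^\star$ takes finitely many values on the whole support, which is connected. In case 5, some level set of $f-f^\star$ has positive Lebesgue measure. ∎

*Proof of Theorem 4.2(a).* Fix $T,\gamma,\lambda$ and a compact subset $\mathcal K$ of the open simplex. Constants may depend on all of these. It suffices to prove the bound on $\rho_{T,\gamma}$ for almost every $\theta\in\mathcal K$, because countably many such choices imply the full statement. Extend $Q_v$ linearly to $v\in\mathbb R^m$.

**Step 1 (A shift detects every change of weights).** Let $\theta\in\mathcal K$, $\sum_iv_i=0$, and $h=Q_v/Q_\theta$. Let $|\Delta|\le T$, and let $b:\mathbb R\to[0,1]$ satisfy $\int_{-T}^TbQ_\theta\ge\gamma$. We claim that
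$$\int_{-T}^Tb(t)Q_\theta(t)\,|h(t+\Delta)-h(t)|\,dt\ge c\|v\|\,|\Delta|.\tag{3}$$

Normalize $\|v\|=1$. Let $H(t)=(h(t+\Delta)-h(t))/\Delta$, with $H=h'$ when $\Delta=0$. This function is analytic in $t$ and jointly continuous in $(t,\theta,v,\Delta)$.

It is never identically zero. Otherwise $h$ would be periodic, and hence constant, since it has a finite limit at $+\infty$. Linear independence of the Gaussians would then make $v$ a multiple of $\theta$, contradicting $\sum_iv_i=0$.

If (3) failed, compactness would give a sequence with $\int_{-T}^T b_nQ_{\theta_n}|H_n|\to0$ and $H_n\to H$ uniformly on $[-T,T]$. Here $H$ is analytic and nonzero. For small $\nu>0$, the set $\{|H|<\nu\}\cap[-T,T]$ therefore has mass at most $\gamma/2$ under every $Q_\theta$. The integrals then have lower limit at least $\nu\gamma/2$, a contradiction.

**Step 2 (A witness nearly determines the weights).** Call $\theta\in\mathcal K$ *$(\varepsilon,r)$-bad* if $\rho_{T,\gamma}(\Delta)<r$ for some $\varepsilon\le|\Delta|\le T$. Call a corresponding triple $(a,b,\Delta)$ a witness. A witness consists of four profiles and a shift. Hence the witnesses split into $O(r^{-4p-1})$ cells of diameter $O(r)$, with $a$ and $b$ measured in $L_1[-T,T]$.

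Suppose $\theta$ and $\theta'$ have witnesses in the same cell, and let $(a,b,\Delta)$ be that of $\theta$. Since $Q_{\theta'}$ is bounded and Lipschitz, $\int_{-T}^T|aQ_{\theta'}(\cdot+\Delta)-bQ_{\theta'}|\le Cr$. Let $v=\theta'-\theta$, so that $1+h=Q_{\theta'}/Q_\theta$ is bounded by $C$. We have
$$aQ_{\theta'}(\cdot+\Delta)-bQ_{\theta'}=(1+h(\cdot+\Delta))\,[aQ_\theta(\cdot+\Delta)-bQ_\theta]+bQ_\theta\,[h(\cdot+\Delta)-h].$$
Integrating and using (3) gives $\|\theta'-\theta\|\le Cr/\varepsilon$.

**Step 3 (Summing over scales).** By Step 2, the $(\varepsilon,r)$-bad weights have outer measure at most $Cr^{-4p-1}(r/\varepsilon)^{m-1}$. Take $\varepsilon=2^{-i}$ and $r=c_1\varepsilon^\lambda$, and sum over $i\ge0$. By the choice of $\lambda$, the sum is at most $Cc_1^{m-2-4p}$, which tends to zero with $c_1$.

So almost every $\theta$ avoids all these bad sets for some $c_1>0$. For such $\theta$, we have $\rho_{T,\gamma}(\Delta)\ge c_1\min(1,|\Delta|/2)^\lambda$ whenever $|\Delta|\le T$. ∎

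Parts (b) and (c) follow from a single estimate.

**Lemma 4.3.** *There are $c,C$, depending only on $\alpha$ and $T$, with the following property. Let $r,\delta\in(0,1)$, and let $M$ be a power of two with*
$$M\ge\frac{CL}{\gamma}\log\frac{2L\,N_T(r/(CL))}{r\delta}.$$
*With probability $1-\delta$, the smoothing satisfies*
$$\rho_{T,\gamma}(\Delta)\ge c\tau\gamma M^{-\alpha}\min(1,M|\Delta|)-r\qquad\text{for all }|\Delta|\le T.$$

*Proof.* We may assume $r\le\gamma$, since otherwise the bound is negative. Let $\widetilde Q=Q_0e^g$, whose integral lies in $[e^{-1/2},e^{1/2}]$. Define
$$I(a,b,\Delta)=\int_{-T}^T|a\widetilde Q(\cdot+\Delta)-b\widetilde Q|.$$

**Step 1 (A finite net).** Put $\alpha'=\min(\alpha/2,1)$. Every realization satisfies
$$|g(t+h)-g(t)|\le C\sum_j2^{-\alpha j}\min(1,2^j|h|)\le C|h|^{\alpha'}.$$
Hence $\|\widetilde Q(\cdot+h)-\widetilde Q\|_1\le CL|h|^{\alpha'}$ for $|h|\le1$. Also, $\widetilde Q\le2L$.

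Round the four profiles to an $r/(CL)$-cover, and round $\Delta$ away from zero to a grid of mesh $(r/(CL))^{1/\alpha'}$. This changes $I$ by at most $r/2$. It leaves a deterministic set of at most $N_T(r/(CL))^4(CL/r)^C$ triples. If $\int_{-T}^TbQ\ge\gamma$ before rounding, then $\int_{-T}^TbQ_0\ge\gamma/4$ afterwards.

**Step 2 (One triple).** Fix a rounded triple with $\Delta\ne0$ and this mass bound. Put $B=bQ_0\mathbf 1_{[-T,T]}$. Where $B>0$, define $\ell(t)=\log\frac{B(t)}{a(t)Q_0(t+\Delta)}\in(-\infty,\infty]$. Let $q=\tau'M^{-\alpha}\min(1,M|\Delta|)$, so $q\le1$. Since $|e^z-1|\ge\frac12\min(1,|z|)$, we have $I\ge F/4$, where
$$F=\int B(t)\min\{q,\,|g(t+\Delta)-g(t)-\ell(t)|\}\,dt.$$

For any $z<z'$, some integer $l$ satisfies
$$|\omega(z'-l)-\omega(z-l)|\ge\min(1,z'-z).$$
Indeed, choose $z-l\in[-1,0)$ if $z'-z<2$, and $z-l\in[1,2)$ otherwise.

Condition on every level except $j=\log_2M$. For each $t$, some $U_{jl}$ enters $g(t+\Delta)-g(t)$ with a coefficient of magnitude at least $q$. Thus $\Pr(|g(t+\Delta)-g(t)-\ell(t)|\le z)\le z/q$. Integrating over $z\in[0,q]$ gives $\mathbb EF\ge\frac q2\int B$.

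Each $U_{jl}$ affects the integrand on two intervals of length $6/M$, and each $t$ is affected by at most twelve coefficients. The bounded differences of $F$ therefore satisfy $c_l\le12qL/M$ and $\sum_lc_l\le12q\int B$. McDiarmid's inequality gives
$$\Pr\Big(F\le\frac q4\int B\Big)\le\exp\Big(-\frac{M\int B}{1152L}\Big)\le\exp\Big(-\frac{M\gamma}{4608L}\Big).$$
A union bound over the net completes the proof. ∎

*Proof of Theorem 4.2(b) and (c).* A failure of rigidity involves only four profiles. For (b), it therefore suffices to treat a finite union of the given classes, which satisfies the same covering bound. Fix $\alpha<\beta'<\beta$, and take $r=M^{-\beta'}$ and $\delta=1/M$.

For each $T$ and rational $\gamma$, Lemma 4.3 applies to all large powers of two $M$. By Borel–Cantelli, its conclusion almost surely holds for all large $M$. For each fixed $\Delta\ne0$, its lower bound is eventually positive.

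For (c), take $M$ to be a power of two that is a sufficiently large constant multiple of $\frac{Lp}{\gamma}\log\frac{Lp}{\tau\gamma\varepsilon\delta}$. Take $r=c\tau\gamma M^{-\alpha}\varepsilon/4$. The lemma applies because $N_2(r)\le(C/r)^p$. Finally, $\min(1,M|\Delta|)\ge|\Delta|/2$ for $|\Delta|\le2$. ∎

### 4.2 Estimation of $f^\star$ from Finite Samples

We choose units so that regressors take values in $[0,1]$ and the relevant noise values lie in $[-1,1]$. The *overlap* of a model $(f,s,Q)$ is
$$\mathrm{ov}(x_1,x_2)=\int_{-1}^1s(x_1,f(x_1)+t)\,s(x_2,f(x_2)+t)\,Q(t)\,dt.$$
It measures how often the same shock would be observed at both covariate values.

**Assumption 1 (Regularity Conditions).** The known classes $\mathbb F\subseteq[0,1]^{\mathcal X}$ and $\mathbb S\subseteq\mathbb S(\mathcal P)$ have pseudo-dimension at most $d$. A triple $(f,s,Q)$ with $f\in\mathbb F$ and $s\in\mathbb S$ is *admissible* if:

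1. On $[-4,4]$, we have $0<Q\le L$ and $|(\log Q)'|,|(\log Q)''|\le L$, where $L\ge1$.
2. $\mathrm{ov}(x_1,x_2)\ge\gamma$ for all $x_1,x_2$.

The second requirement permits deterministic truncation. It holds with $\gamma=2\eta$ if $\Pr(D=1,|\xi|\le1\mid X)\ge\frac12+\eta$. For nondecreasing profiles, it holds with $\gamma=\eta^2$ if this probability is at least $\eta$.

#### 4.2.1 Technical Overview: Challenges and Our Approach

The estimator of [KLMZ26] learns the whole censored distribution. That is impossible for an arbitrary covariate law, and learning a nonparametric noise to accuracy $\varepsilon$ costs more than $1/\varepsilon^2$ samples.

We instead test identity (1) directly. We take the residual of one sample and weight it by the candidate filter at the covariate of a second sample. For the correct candidate, the resulting measure is symmetric in the two covariates, whatever the noise is. For an incorrect candidate, rigidity forces either asymmetry or low overlap. A coarse approximation of the noise is enough to predict the sign of the asymmetry.

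#### 4.2.2 Our Estimation Result

**Theorem 4.4 (Finite-Sample Estimation).** *Fix $\varepsilon,\delta\in(0,1/2)$ and $0<\kappa\le\gamma/8$. Suppose $(f^\star,s^\star,Q^\star)$ is admissible and $Q^\star$ satisfies $\rho_{2,\gamma/4}(\Delta)\ge\kappa|\Delta|$ for $\varepsilon\le|\Delta|\le2$. There is an estimator, given neither $Q^\star$ nor $\mathcal D$, that achieves $\mathrm{osc}(\widehat f-f^\star)\le4\varepsilon$ with probability $1-\delta$ from*
$$n=O\left(\frac{L^4}{\kappa^2\varepsilon^2}\Big(d\log\frac L{\kappa\varepsilon}+\frac1\kappa+\log\frac1\delta\Big)\right)\quad\text{samples.}$$

Smoothing with $\alpha=5/2$ changes the constant in Assumption 1 by a bounded factor. Theorem 4.2(c) therefore yields the following.

**Corollary 4.5 (Parametric Rate).** *Let $\mathcal P$ have pseudo-dimension $p$. Let $Q^\star$ be the $(5/2,\tau)$-smoothing of an unknown base density that satisfies item 1 of Assumption 1. With probability $1-\delta$ over the smoothing,*
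$$n=\frac d{\varepsilon^2}\cdot\mathrm{poly}\Big(p,L,\frac1\tau,\frac1\gamma,\log\frac1{\varepsilon\delta}\Big)$$
*samples suffice for every $\mathcal D$ and all $f^\star\in\mathbb F$, $s^\star\in\mathbb S$ with overlap at least $\gamma$.*

Linear regression needs $\Omega(d/\varepsilon^2)$ samples even without selection. The dependence on $d$ and $\varepsilon$ is thus optimal up to logarithms.

*Proof of Theorem 4.4.* Set $\zeta=\kappa/8$ and $r=\kappa\varepsilon/(500L^2)$.

**Step 1 (A finite candidate set).** Pair each covariate in the first half of the sample with an independent $U$ uniform on $[-3,4]$. Consider the distance
$$\mathbb E|f(X)-f'(X)|+\mathbb E|s(X,U)-s'(X,U)|.$$
Split $\mathbb F\times\mathbb S$ into $(C/r)^{2d}$ cells of diameter at most $r$ in its empirical version. By uniform convergence, with probability $1-\delta/2$ every cell has true diameter at most $2r$.

Next, split the densities satisfying item 1 of Assumption 1 into cells within which $Q$ and $(\log Q)'$ vary by at most $\zeta$, uniformly on $[-4,4]$. Both functions are $L^2$-Lipschitz, so $\exp(O(L^2/\zeta))$ cells suffice.

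Choose an admissible triple from each product cell that contains one, and call the resulting set $\mathcal N$. Let $\theta^\circ=(f^\circ,s^\circ,Q^\circ)$ be the triple chosen from the cell of the truth.

**Step 2 (The tests).** Take a candidate $\theta'=(f',s',Q')\in\mathcal N$ and a witness $\bar\theta=(\bar f,\bar s,\bar Q)\in\mathcal N$. For two independent samples, define
$$e_i=f'(X_i)-\bar f(X_i),\qquad u_i(t)=\bar s(X_i,f'(X_i)+t),\qquad v_i(t)=s'(X_i,f'(X_i)+t).$$
For a density $Q$, put
$$A^Q_{12}=u_1v_2\,Q(\cdot+e_1),\qquad A^Q_{21}=u_2v_1\,Q(\cdot+e_2),\qquad m^Q=\int_{-1}^1A^Q_{12}.$$
Let $W=\mathrm{sign}(A^{\bar Q}_{12}-A^{\bar Q}_{21})\mathbf 1_{[-3,3]}$, which changes sign when $X_1$ and $X_2$ are swapped. Let $R=Y_1-f'(X_1)$ and $V=D_1v_2(R)$. The test statistic is
$$\Phi_{\theta',\bar\theta}=V\,W(R)+\Big(\frac{3\gamma}4-V\,\mathbf 1\{|R|\le1\}\Big)\mathbf 1\{m^{\bar Q}<\gamma/2\}.$$
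It is observable and bounded by $2$ in absolute value.

Average it over disjoint pairs from the second half of the sample. The estimator selects the candidate whose largest average over all witnesses is smallest, and returns its regressor.

**Step 3 (A key lemma).** Let $\mathbb E^\circ$ denote expectation under the model $(f^\circ,s^\circ,Q^\star)$ with covariate law $\mathcal D$.

**Lemma 4.6.** *For every $\theta=(f,s,Q)\in\mathcal N$,*
$$\mathbb E^\circ\Phi_{\theta^\circ,\theta}\le0\qquad\text{and}\qquad\mathbb E^\circ\Phi_{\theta,\theta^\circ}\ge\frac\kappa4\,\mathrm{osc}(f-f^\circ)-\frac{\kappa\varepsilon}2.$$

*Proof.* First let the candidate be $\theta^\circ$. Given the covariates, $VW(R)$ has mean $\int v_1v_2Q^\star W$. This is antisymmetric in $(X_1,X_2)$, so it averages to zero. The variable $V\mathbf 1\{|R|\le1\}$ has conditional mean $\int_{-1}^1v_1v_2Q^\star$. This is at least $\gamma-2\zeta\ge3\gamma/4$, because $\theta^\circ$ is admissible. The first inequality follows.

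Now let the witness be $\theta^\circ$. Write $\Delta=e_2-e_1$, and omit the superscript $Q^\star$. By antisymmetry of $W$,
$$\mathbb E^\circ\Phi_{\theta,\theta^\circ}=\mathbb E\left[\frac12\int(A_{12}-A_{21})W+\Big(\frac{3\gamma}4-m\Big)\mathbf 1\{m^{Q^\circ}<\gamma/2\}\right].\tag{4}$$

On $[-3,3]$, replacing $Q^\star$ by $Q^\circ$ preserves the zeros of $A_{12}$ and $A_{21}$. Elsewhere it changes $\log(A_{12}/A_{21})$ by at most $\zeta|\Delta|$. So wherever $W\ne\mathrm{sign}(A_{12}-A_{21})$, we have $|A_{12}-A_{21}|\le\zeta|\Delta|(A_{12}+A_{21})$. It follows that
$$\frac12\int(A_{12}-A_{21})W\ge\frac12\int_{-3}^3|A_{12}-A_{21}|-2\zeta|\Delta|.$$

Since $|m-m^{Q^\circ}|\le2\zeta$, there are two cases.

- If $m^{Q^\circ}<\gamma/2$, the second term in (4) is at least $\gamma/8\ge\kappa|\Delta|/2$.
- Otherwise $m\ge\gamma/4$. Substitute $t'=t+e_1$. The image of $[-1,1]$ lies in $[-2,2]$, and the image of $[-3,3]$ contains $[-2,2]$. The hypothesis on $\rho_{2,\gamma/4}$ then gives $\int_{-3}^3|A_{12}-A_{21}|\ge\kappa(|\Delta|-\varepsilon)$.

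In both cases, the bracket in (4) is at least $\frac\kappa2(|\Delta|-\varepsilon)-\frac\kappa4|\Delta|$. Taking expectations proves the lemma. ∎

**Step 4 (Conclusion).** The tests treat every outcome outside $[-3,4]$ as censored. On this window, the observed kernels of $(f^\star,s^\star,Q^\star)$ and $(f^\circ,s^\circ,Q^\star)$ have expected $L_1$ distance at most $14L^2r$. Hence the true mean of every test is within $28L^2r\le\kappa\varepsilon/16$ of its $\mathbb E^\circ$-mean.

By Hoeffding's inequality and a union bound over $\mathcal N^2$, all averages are within $\kappa\varepsilon/16$ of their true means with probability $1-\delta/2$. The candidate $\theta^\circ$ then scores at most $\kappa\varepsilon/8$, and so does the selected candidate. Testing the latter against the witness $\theta^\circ$ gives
$$\frac\kappa4\,\mathrm{osc}(\widehat f-f^\circ)-\frac{\kappa\varepsilon}2\le\frac{\kappa\varepsilon}4.$$
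Thus $\mathrm{osc}(\widehat f-f^\circ)\le3\varepsilon$. Since $\mathrm{osc}(f^\circ-f^\star)\le4r\le\varepsilon$, the theorem follows. ∎

### 4.3 Estimation of $f^\star$ in Polynomial Time

We now take $f^\star(x)=\langle w^\star,x\rangle$ on $\mathbb R^d$. The filter need not belong to any class of finite pseudo-dimension. For two independent samples, write $Z=X_1-X_2$.

**Assumption 2.** For a constant $L\ge1$:

1. $\|w^\star\|\le L$, and $(\mathbb E|\langle v,X\rangle|^k)^{1/k}\le L\sqrt k$ for all unit vectors $v$ and all $k\ge1$.
2. $|\partial_y^is^\star(x,y)|\le L$ for all $x,y$ and $1\le i\le4$.
3. $Q^\star$ is the $(5/2,\tau)$-smoothing of a density with $|Q_0^{(i)}(t)|\le L/(1+t^2)$ for $0\le i\le4$.
4. $\mathbb E[\mathrm{ov}(X_1,X_2)\,ZZ^\top]\succeq I/L$.

Item 3 allows Gaussian, logistic, and Cauchy base densities. Item 4 is a rank condition. For standard Gaussian $X$, it follows from $\Pr(D=1,|\xi|\le1)\ge\eta$. Indeed, Cauchy–Schwarz gives $\mathbb E\,\mathrm{ov}\ge\eta^2$. Since $\Pr(|\langle v,Z\rangle|\le\eta^2/4)\le\eta^2/2$ for unit $v$, the matrix is at least $\eta^6I/32$.

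**Theorem 4.7 (Polynomial-Time Estimation).** *Fix $L,\tau,\delta$. There are a constant $C$ and an algorithm, depending only on these three numbers, such that the following holds with probability $1-\delta$ over the smoothing. For every instance satisfying Assumption 2 and every $\varepsilon\in(0,1)$, the algorithm returns $\widehat w$ with $\|\widehat w-w^\star\|\le\varepsilon$ with probability $1-\delta$. It uses at most $C(d^C+d^2/\varepsilon^9)$ samples and arithmetic operations.*

A smooth filter can rescale the fine features of the noise density, but it cannot move them. The algorithm searches for the slope that aligns these features across covariate values.

Fix a nonzero smooth $\psi$, supported in $[-1,1]$, with $\int z^i\psi(z)\,dz=0$ for $0\le i\le3$. Define
$$K(z)=\int\psi(z+y)\psi(y)\,dy,\qquad K_M(z)=M^6K(Mz).$$
Given $X_1,X_2$, put $\mu_i(t)=s^\star(X_i,f^\star(X_i)+t)\,Q^\star(t)$ and $H=\int\mu_1\mu_2$. Let
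$$\Gamma(\Delta)=\mathbb E[D_1D_2K_M(\xi_1-\xi_2-\Delta)\mid X_1,X_2].$$
The observable quantity $D_1D_2K_M(Y_1-Y_2-\langle w,Z\rangle)$ has conditional mean $\Gamma(\langle w-w^\star,Z\rangle)$.

The next lemma, proved in Appendix A, says that $\Gamma$ peaks near zero for every smooth filter. From here on, constants depend only on $L,\tau,\delta$.

**Lemma 4.8.** *With probability $1-\delta$ over the smoothing, the following hold for every instance, every power of two $M\ge C$, and all $X_1,X_2,\Delta$:*

**(a)** $\Gamma(\Delta)\le\Gamma(0)-cH\,\mathbf 1\{|\Delta|>8M^{-1/2}\}+CM^{-1/8}$.

**(b)** $|M^{-2}\Gamma'(\Delta)+\lambda\Delta|\le C(M^{-2}+M\Delta^2)$, *where $\lambda$ does not depend on $\Delta$ and $cH-CM^{-1/8}\le\lambda\le C$.*

*Proof of Theorem 4.7.* Cauchy–Schwarz gives $\mathrm{ov}^2\le2H$, and clearly $H\le C$. For a unit vector $v$, a second application of Cauchy–Schwarz gives
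$$\mathbb E[H\langle v,Z\rangle^2]\ge\frac{(\mathbb E[\mathrm{ov}\,\langle v,Z\rangle^2])^2}{2\,\mathbb E\langle v,Z\rangle^2}\ge c.\tag{5}$$

**Step 1 (A polynomial objective).** Fix a large constant power of two $M$. Put $\nu=M^{-1/16}$ and $B=2\|K_M\|_\infty+1$. For an even $k\ge4$, put $R=8L^2\sqrt k$. Since $R/k\to0$, the facts in Section 2 provide, for large $k$, polynomials $P_y$ of degree $k$ such that
$$|P_y(u)-K_M(y-u)|\le M^{-1}+B(2u/R)^k\qquad\text{for all }y,u\in\mathbb R.$$
Their coefficients are bounded uniformly in $y$. Increase $k$ until also $B2^{-k}\le1/M$. Define
$$j(u)=\mathbb E[D_1D_2P_{Y_1-Y_2}(u)\mid X_1,X_2]-B(2u/R)^k-\nu^2u^4,\qquad J(w)=\mathbb E\,j(\langle w,Z\rangle).$$

Write $u^\star=\langle w^\star,Z\rangle$. The moment bound gives $\mathbb E(2u^\star/R)^k\le2^{-k}$, and so
$$J(w^\star)\ge\mathbb E\,\Gamma(0)-CM^{-1/8}.\tag{6}$$

For any $u$, put $\Delta=u-u^\star$. Then $j(u)\le\Gamma(\Delta)+M^{-1}-\nu^2u^4$ and $u^4\ge\Delta^4/8-(u^\star)^4$. If $|\Delta|>8M^{-1/2}$, the AM–GM inequality and $H\le C$ give $cH+\nu^2\Delta^4/8\ge c'\nu H\Delta^2$. For smaller $|\Delta|$, we have $\nu H\Delta^2\le C/M$. Lemma 4.8(a) therefore yields
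$$j(u)\le\Gamma(0)+CM^{-1/8}+\nu^2(u^\star)^4-c'\nu H(u-u^\star)^2\qquad\text{for all }u\in\mathbb R.\tag{7}$$
The constants in (6) and (7) do not depend on $M$ or $k$.

**Step 2 (A warm start).** Consider linear functionals $\widetilde{\mathbb E}$ on polynomials in $w$ of degree at most $k$ such that:

- $\widetilde{\mathbb E}1=1$;
- $\widetilde{\mathbb E}q^2\ge0$ whenever $\deg q\le k/2$;
- every monomial receives a value of magnitude at most $L^k$.

These constraints define a bounded, strictly feasible semidefinite program of size $d^{O(k)}$. Evaluation at $w^\star$ is feasible.

Each of the at most $(d+1)^k$ coefficients of $J$ is the mean of an observable variable whose variance is bounded independently of $d$. We estimate them from $Cd^{O(k)}$ pairs and maximize the estimated objective. By Chebyshev's inequality, with probability $1-\delta/2$ we obtain a feasible $\widetilde{\mathbb E}$ with $\widetilde{\mathbb E}J\ge J(w^\star)-1/M$. Set $w_0=\widetilde{\mathbb E}w$.

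A nonnegative univariate polynomial is a sum of squares. For each fixed $(X_1,X_2)$, inequality (7) thus remains true after substituting $u=\langle w,Z\rangle$ and applying $\widetilde{\mathbb E}$. Moreover, $\widetilde{\mathbb E}\langle w-w^\star,Z\rangle^2\ge\langle w_0-w^\star,Z\rangle^2$. Averaging over the covariates and using (5) gives
$$\widetilde{\mathbb E}J\le\mathbb E\,\Gamma(0)+CM^{-1/8}-c\nu\|w_0-w^\star\|^2.$$
Comparing with (6), we get $\|w_0-w^\star\|^2\le CM^{-1/16}$. A large enough constant $M$ makes this error smaller than any prescribed constant.

**Step 3 (Refinement at finer scales).** Suppose $\|w-w^\star\|\le r$, where $r$ is below a small constant. Now take $M$ to be the power of two in $[r^{-2/3},2r^{-2/3})$, and define
$$S=-M^{-2}D_1D_2\,K_M'(Y_1-Y_2-\langle w,Z\rangle)\,Z.$$
By Lemma 4.8(b) and the moment bound,
$$\|\mathbb ES+\Lambda(w-w^\star)\|\le C(M^{-2}+Mr^2)\le Cr^{4/3},\qquad\text{where }\Lambda=\mathbb E[\lambda ZZ^\top].$$
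By (5), there are constants with $c_1I\preceq\Lambda\preceq C_1I$ once $r$ is small.

Let $\bar S$ be the average of $S$ over fresh pairs, and replace $w$ by $w+\bar S/C_1$. The new error is at most
$$(1-c_1/C_1)\,r+Cr^{4/3}+\|\bar S-\mathbb ES\|/C_1.$$
This is at most $(1-c_1/(2C_1))\,r$ when $r$ is small and $\|\bar S-\mathbb ES\|\le c_1r/4$. So $O(\log(2/\varepsilon))$ rounds reach error $\varepsilon$.

Finally, $\mathbb E\|S\|^2\le CdM^{10}$. By Chebyshev's inequality, $Cd\,r^{-26/3}\log(2/\varepsilon)$ pairs per round make all rounds succeed with probability $1-\delta/2$. The total is $O(d/\varepsilon^9)$ pairs, each processed in $O(d)$ operations. ∎

**Remark 4.9 (Laplace Noise).** Theorem 4.7 also holds for $Q^\star(t)=e^{-|t|}/2$, with no perturbation. In item 4, replace $\mathrm{ov}$ by $s^\star(X_1,f^\star(X_1))\,s^\star(X_2,f^\star(X_2))$. In the proof, use $K_M(z)=M^4K(Mz)$ and $H=\mu_1(0)\mu_2(0)$. Then (5) is immediate, and Appendix A.2 verifies Lemma 4.8.

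## 5 Implications of Our Results

### 5.1 The Conditions Are Close to Necessary

**Proposition 5.1.**

1. *Suppose $\mathcal P$ contains $cQ$ for some $c>0$. Then any two regressors generate the same censored distribution, with noise $Q$ and suitable filters in $\mathbb S(\mathcal P)$.*
2. *Suppose $\mathcal P$ contains the indicators of intervals. Then, for every noise density, identification up to a constant can fail when $\pi\equiv1/2$.*

*Proof.* For the first claim, pair $f$ with the filter $cQ(y-f'(x))$, and pair $f'$ with the filter $cQ(y-f(x))$. The two observed kernels coincide.

For the second, choose a bounded interval $I$ with $Q(I)=1/2$, and choose $h$ larger than its length. Let $s(x,y)=\mathbf 1\{y-f(x)\in I\}$ and $Q'=Q\mathbf 1_I+(Q\mathbf 1_I)(\cdot+h)$. For any set $A$ of covariates, $(f,s,Q)$ and $(f+h\mathbf 1_A,s,Q')$ have the same observed kernel. ∎

The second claim shows that the threshold $1/2$ in Theorem 4.1 is sharp. The first has two consequences.

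**The number of components.** After a common rescaling, the translates of all the mixtures $Q_\theta$ form a profile class of dimension at most $m+1$. Every weight vector fails for this class. So $m$ must grow linearly with $p$ in Theorem 4.2(a).

**The smoothness threshold.** Take a Gaussian base density and a noninteger $\alpha$. Let $\mathcal P$ consist of the $[0,1]$-valued functions in the unit Hölder ball of order $\beta$. If $\beta>\alpha$, then almost surely $f^\star$ is identified up to a constant under every positive filter in $\mathbb S(\mathcal P)$. If $\beta\le\alpha$, then $\mathcal P$ contains a multiple of $Q^\star$, and positive filters can confound any two regressors.

### 5.2 Heckman-Type Filters and Opaque Screening

Consider $s(x,y)=G(a(x)+b(x)y)$, with a fixed monotone link $G$ and arbitrary measurable $a,b$. The profiles have pseudo-dimension at most $2$. Hence almost every mixture of eleven Gaussians, as in Theorem 4.2(a), is rigid. Theorem 4.1 then needs neither an exclusion restriction nor knowledge of the noise family.

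If the filter is a ReLU or sigmoid network of fixed architecture, its profiles are networks with one input. These form a translation-invariant class of finite pseudo-dimension [AB99], so Corollary 4.5 applies. The same holds for decision trees of bounded size. For identification, no bound on the size is needed, because Theorem 4.2(b) allows countable unions. That theorem also covers all monotone profiles when $\alpha<1$.

### 5.3 Auctions with Selective Entry and the Extended Roy Model

**Auctions.** A bidder observes $Y+\sigma N$, where $N$ is an independent standard Gaussian. She enters with probability $h(X,Y+\sigma N)$, where $h$ is any measurable function. As in [KLMZ26], the value $Y$ is recorded upon entry. The filter $s^\star(x,y)=\mathbb E\,h(x,y+\sigma N)$ satisfies $|\partial_y^is^\star|\le\sqrt{i!}/\sigma^i$.

**Extended Roy.** A worker maximizes $f_j(X)+\xi_j+\eta_j$ over $k$ occupations, where the amenities $\eta_j$ are independent standard Gumbel variables. Allow correlated shocks $\xi_j=a_j\xi_1+\zeta_j$, with $|a_j|\le1$ and an arbitrary vector $\zeta$ independent of $(X,\xi_1)$.

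The filter for the first occupation is an average of functions $e^y/\sum_je^{a_jy+b_j}$, with $a_1=1$ and $b_1=0$. The derivatives of $\log\sum_je^{a_jy+b_j}$ are cumulants of a variable in $[-1,1]$. So the first four derivatives of the filter are bounded independently of $k$.

In both models, the profiles lie in a Hölder ball of order $4$. For $(5/2,\tau)$-smoothed noise with a positive base density, Theorems 4.1 and 4.2 identify the regression function up to a constant whenever $\pi>0$. If that function is linear and the rest of Assumption 2 holds, Theorem 4.7 recovers it in polynomial time. No assumption is made on the entry rule or on the earnings functions of the other occupations.

## A Details Omitted from the Proof of Theorem 4.7

### A.1 Proof of Lemma 4.8

Define $\Pi h(t)=M^{5/2}\int\psi(z)\,h(t+z/M)\,dz$ and $G=\Pi g$. By Fubini's theorem,
$$\Gamma(\Delta)=\int\Pi\mu_1(t+\Delta)\,\Pi\mu_2(t)\,dt.$$
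Differentiating $\Pi h$ multiplies it by $-M$ and replaces $\psi$ by $\psi'$, which has the same vanishing moments. Each estimate for $\Pi$ therefore has a counterpart for derivatives.

**Step 1 (The filter factors out).** Let $g_j$ be level $j$ of $g$. The bound on its size and a third-order Taylor expansion give
$$|\Pi g_j|\le C\min\{(M/2^j)^{5/2},\,(2^j/M)^{3/2}\}.\tag{8}$$
Hence $|G^{(i)}|\le CM^i$ for $0\le i\le3$.

Write $\mu\in\{\mu_1,\mu_2\}$ as $\phi e^g$. By Assumption 2, $|\phi^{(i)}(t)|\le C/(1+t^2)$ for $i\le4$. Fix $t$, and write $g(t+h)=q(h)+E(h)$, where $q$ is the quadratic Taylor polynomial and $|E(h)|\le C|h|^{5/2}$. For $|h|\le1$,
$$\mu(t+h)=\phi(t+h)e^{q(h)}+\mu(t)E(h)+O\big(|h|^{7/2}/(1+t^2)\big).$$
The first term has fourth derivative $O(1/(1+t^2))$ in $h$. Since $\psi$ annihilates cubic polynomials,
$$(\Pi\mu)^{(i)}(t)=\mu(t)\,G^{(i)}(t)+O\big(M^{i-1}/(1+t^2)\big),\qquad0\le i\le3.\tag{9}$$

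**Step 2 (Averages of the perturbation).** We claim that, with probability $1-\delta$, the following hold for every power of two $M\ge C$ and every weight $\chi\ge0$ with $|\chi|,|\chi'|\le C/(1+t^2)$:
$$\min\Big\{\int\chi G^2,\ \int\chi\,(G'/M)^2\Big\}\ge c\int\chi-CM^{-1/8},\tag{10}$$
$$\Big|\int\chi(t)G(t)G(t+\Delta)\,dt\Big|\le CM^{-1/8}\qquad\text{for }8M^{-1/2}<|\Delta|\le M.\tag{11}$$

Let $\widetilde G$ be $G$ with the levels $2^j<M^{1/2}$ removed. By (8), $|G-\widetilde G|\le CM^{-3/4}$. The variable $\widetilde G(t)$ is bounded and has mean zero. It depends only on coefficients $U_{jl}$ whose center $l2^{-j}$ is within $4M^{-1/2}$ of $t$. In particular, $\mathbb E[\widetilde G(t)\widetilde G(t+\Delta)]=0$ when $|\Delta|>8M^{-1/2}$.

Keeping only level $\log_2M$ gives $\mathbb E\widetilde G(t)^2\ge V(Mt)$, where
$$V(y)=\frac{\tau'^2}3\sum_l\Big(\int\psi(z)\,\omega(y-l+z)\,dz\Big)^2.$$
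The function $V$ is $1$-periodic. Its mean is positive, because the Fourier transforms of $\psi$ and $\omega$ are nonzero entire functions. Integration by parts then gives $\int\chi(t)V(Mt)\,dt\ge c\int\chi-C/M$.

Group the coefficients into independent blocks according to the interval of length $M^{-1/2}$ that contains their center. Fix $\Delta$ and an interval $I$ of length at most one. The integral $\int_I\widetilde G(t)\widetilde G(t+\Delta)\,dt$ depends on $O(M^{1/2})$ blocks, and each changes it by $O(M^{-1/2})$. By McDiarmid's inequality, it is within $M^{-1/8}$ of its mean except with probability $2\exp(-cM^{1/4})$.

The integral and its mean are $CM$-Lipschitz in $\Delta$ and in the endpoints of $I$. A union bound over a grid of mesh $M^{-2}$ thus covers all $I\subseteq[-M,M]$ and $|\Delta|\le M$. The resulting failure probabilities sum to at most $\delta/2$ over $M\ge C$.

Now integrate by parts against $\chi$ on each unit interval. The errors are summable, and the region $|t|>M$ contributes $O(1/M)$. This proves (11) and the first bound in (10). The same argument with $\psi'$ proves the second.

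**Step 3 (Proof of (a)).** By (9),
$$\Gamma(\Delta)=\int\mu_1(t+\Delta)\mu_2(t)\,G(t+\Delta)G(t)\,dt+O(1/M).$$
By (10), $\Gamma(0)\ge cH-CM^{-1/8}$. There are three ranges of $\Delta$.

- If $|\Delta|>M$, the decay of $\mu_1$ and $\mu_2$ gives $\Gamma(\Delta)=O(1/M)$.
- If $8M^{-1/2}<|\Delta|\le M$, then (11) gives $\Gamma(\Delta)=O(M^{-1/8})$.
- If $|\Delta|\le8M^{-1/2}$, use $2G(t+\Delta)G(t)\le G(t+\Delta)^2+G(t)^2$. The bounds on $\mu_1'$ and $\mu_2'$ give $\Gamma(\Delta)\le\Gamma(0)+O(M^{-1/2})$.

**Step 4 (Proof of (b)).** By (9) and integration by parts,
$$\Gamma'(0)=\int\mu_1\mu_2\,GG'+O(1)=-\frac12\int(\mu_1\mu_2)'G^2+O(1)=O(1),$$
$$\Gamma''(0)=-\int(\Pi\mu_1)'(\Pi\mu_2)'=-\int\mu_1\mu_2\,(G')^2+O(M).$$
Also, $|\Gamma'''|\le CM^3$. Set $\lambda=-\Gamma''(0)/M^2$. Taylor's theorem and (10) give (b). ∎

### A.2 Proof of Lemma 4.8 for Laplace Noise

Define $\Pi$ with the factor $M^{3/2}$ in place of $M^{5/2}$, which matches $K_M(z)=M^4K(Mz)$. Away from zero, $\mu$ has four derivatives of size $O(e^{-|t|})$. Near zero, it equals an affine function minus $\mu(0)|t|$, up to $O(t^2)$.

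Let $\Psi(y)=-\int\psi(z)|y+z|\,dz$. This function is smooth and supported in $[-1,1]$, and it is nonzero because $\Psi''=-2\psi$. The difference $\Pi\mu(t)-\mu(0)\sqrt M\,\Psi(Mt)$ is $O(M^{-1/2})$ for $|t|\le1/M$ and $O(M^{-5/2}e^{-|t|})$ elsewhere. Its $L_2$ norm is therefore $O(1/M)$. The same holds for $(\Pi\mu)'/M$, with $\Psi'$ in place of $\Psi$.

Let $A(z)=\int\Psi(y+z)\Psi(y)\,dy$. Uniformly in $\Delta$,
$$\Gamma(\Delta)=H\,A(M\Delta)+O(1/M),\qquad\Gamma'(\Delta)/M=H\,A'(M\Delta)+O(1/M).$$
The function $A$ is smooth, supported in $[-2,2]$, and maximal at zero, with $A(0)>0$ and $A''(0)=-\|\Psi'\|_2^2<0$. Both parts of the lemma follow, with $\lambda=-HA''(0)$. ∎
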